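\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[A vertical Fatou theorem on measurable sets]{A Vertical Fatou Theorem on Measurable Sets and the Terminal Behavior of Adjoint States for Degenerate Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study real solutions of $y_t=(x^\alpha y_x)_x$ on $(0,1)$, $0<\alpha<2$, which satisfy the usual homogeneous boundary conditions but have no prescribed initial datum and no growth restriction as $t\to0$. We prove that, at almost every point, such a solution either has a finite parabolic limit or oscillates between $-\infty$ and $+\infty$ along the vertical segment above the point. The same holds in every dimension for local solutions of the heat equation with an analytic drift which grow at most like $e^{C/t}$. The analogue for harmonic functions is known to be false. As applications, we describe the terminal behavior of the class of adjoint states arising in a Stackelberg-Nash game, and we show that no series in the eigenfunctions of the degenerate operator converges to $+\infty$ on a set of positive measure.
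\end{abstract}

\maketitle

\section{Introduction}

Observability inequalities allow one to look for optimal controls of parabolic equations by minimizing a functional of the adjoint state. The minimization takes place in a completed space, whose elements solve the adjoint equation before the final time but need not have a value at that time. In \cite{AEWZ}, the authors proved observability of the heat equation from measurable sets. In \cite{Zhu,WZ26}, this was extended to bounded space-time potentials. In \cite{WXZ}, the authors studied the completed spaces in connection with the bang-bang property. In \cite{LWYZ}, Liu, Wu, Yang and Zhang brought these two subjects together for the operator $(x^\alpha v_x)_x$. They proved observability from measurable sets, and they expressed the leader's control in a Stackelberg-Nash game through a space $Z_T$ of adjoint states. All that is assumed about such a state near the final time is an integral bound on the vertical segments over a measurable set. This suggests a question: what does information on these segments say about the value at the missing time?

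The classical local Fatou theorems do not answer it, because they need information on an open approach region at each point. In \cite{Cal}, Calder\'on proved that a harmonic function which is bounded in a cone at each point of a set has nontangential limits almost everywhere on that set. In \cite{Car}, Carleson showed that a one-sided bound in the cones suffices. In \cite{Hat}, Hattemer treated temperatures bounded in parabolic regions. In \cite{Mair}, Mair obtained a theorem of Carleson's type in parabolic regions for equations with H\"older coefficients. For harmonic functions the cones cannot be replaced by segments: there are harmonic functions in the disc which tend to $+\infty$ along almost every radius (see \cite{LP,BS}).

We show that parabolic equations behave differently. For the equation of \cite{LWYZ}, a \emph{one-sided} bound on the \emph{vertical segments} over a measurable set already gives finite parabolic limits almost everywhere on the set, without any growth assumption. Under the growth bound $e^{C/t}$, the result is local and holds in all dimensions for the heat equation with an analytic drift. We have not found it in the literature, even for the heat extension of a distribution on the line. The reason behind it is that a solution cannot decay very fast in time without changing sign on a very small spatial scale. By taking a weighted supremum over time, we obtain a plurisubharmonic function of the space variable, and we use it to place such a sign change at a density point of the given set.

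One application concerns the space $Z_T$. Another concerns Luzin's question whether a trigonometric series can converge to $+\infty$ on a set of positive measure, which was answered negatively by Konyagin \cite{Kon}. By the harmonic examples above, Abel means can do so. Our results show that Gauss-Weierstrass means cannot, both for trigonometric series with at most exponentially growing coefficients and for the Fourier-Bessel series attached to the degenerate operator. They also answer Luzin's question for the latter series.

In Section 2 we formulate the problem and state the results. The local theorem is proved in Section 3, and the theorem for the degenerate equation in Section 4. Section 5 contains the applications and two examples.

\section{Problem formulation and main results}

All solutions are real valued. Let $I=(0,1)$ and $\alpha\in(0,2)$. We write $\|\cdot\|$ for the norm of $L^2(I)$, $|E|$ for the Lebesgue measure of $E$, and $B_r(x)$ for an open ball. As in \cite{LWYZ}, let $Av=(x^\alpha v_x)_x$. Its domain consists of the functions $v\in L^2(I)$, locally absolutely continuous on $(0,1]$, such that $x^{\alpha/2}v_x,\,Av\in L^2(I)$, $v(1)=0$, and
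$$
v(0)=0\ \text{ if }\alpha\in(0,1),\qquad (x^\alpha v_x)(0)=0\ \text{ if }\alpha\in[1,2).
$$
The operator $-A$ is self-adjoint, with eigenvalues $0<\lambda_1<\lambda_2<\cdots$ and an orthonormal basis of eigenfunctions $e_j$. The semigroup $e^{tA}$ is also contractive in $L^\infty(I)$.

A \emph{generalized solution} of $y_t=Ay$ is a function $y:(0,\infty)\to L^2(I)$ such that
\begin{equation}\label{gen}
y(t)=e^{(t-s)A}y(s),\qquad 0<s<t.
\end{equation}
A \emph{generalized adjoint state} is a function $z(t)=y(T-t)$, $0\le t<T$, where $y$ satisfies \eqref{gen}. For a measurable set $\omega\subset I$ of positive measure, the space used in \cite{LWYZ} is
$$
Z_T=\{\chi_\omega z\in L^1(0,T;L^2(I)):\ z\text{ is a generalized adjoint state}\},
$$
and the formula given there for a nonzero optimal control of the leader has the form
\begin{equation}\label{leader}
g(t)=c\,\frac{\chi_\omega z(t)}{\|\chi_\omega z(t)\|},\qquad c>0,\quad \chi_\omega z\in Z_T\setminus\{0\}.
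\end{equation}
We consider the following problem.

\smallskip
{\bf(P)} Suppose that a generalized solution is bounded below on $\{x\}\times(0,1]$ for each $x$ in a measurable set $E$. Must it have an initial value at almost every point of $E$?
\smallskip

A function $u$ has \emph{parabolic limit} $l$ at $x_0$ if, for every $H>0$, $u(x,t)\to l$ as $t\to0^+$ with $|x-x_0|\le H\sqrt t$. We distinguish two kinds of behavior at $x_0$:
\begin{itemize}
\item[$(F)$] $u$ has a finite parabolic limit at $x_0$;
\item[$(O)$] $\liminf_{t\to0^+}u(x_0,t)=-\infty$ and $\limsup_{t\to0^+}u(x_0,t)=+\infty$.
\end{itemize}
Our main result gives a positive answer to {\bf(P)}.

\begin{theorem}\label{main}
Let $y$ be a generalized solution of $y_t=Ay$. Then $(F)$ or $(O)$ holds at almost every point of $I$. Moreover, unless $(O)$ holds almost everywhere, there is a constant $C$, depending on $y$, such that $\|y(t)\|\le e^{C/t}$ for $0<t\le1$.
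\end{theorem}

It rests on a local theorem. This applies, in particular, to the heat extension of any tempered distribution on $\R^n$.

\begin{theorem}\label{local}
Let $\Omega\subset\R^n$ be open, $n\ge1$, and let $b:\Omega\to\R^n$ be real analytic. Let $u$ be a classical solution of
\begin{equation}\label{eq}
u_t=\Delta u+b(x)\cdot\nabla u
\end{equation}
in $\Omega\times(0,1]$. Assume that for each compact subset of $\Omega$ there is $\beta\ge1$ such that, on this subset,
\begin{equation}\label{growth}
|u(x,t)|\le\beta e^{\beta/t},\qquad 0<t\le1.
\end{equation}
Then $(F)$ or $(O)$ holds at almost every point of $\Omega$.
\end{theorem}

The first application describes the elements of $Z_T$ near the final time. Here parabolic limits are taken as $t\uparrow T$, and $z^\pm=\max\{\pm z,0\}$.

\begin{theorem}\label{adjoint}
Let $z$ be a generalized adjoint state.
\begin{itemize}
\item[(i)] For almost every $x\in I$, the integrals $\int_0^Tz^+(x,t)dt$ and $\int_0^Tz^-(x,t)dt$ are both finite or both infinite.
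\item[(ii)] If $\chi_\omega z\in Z_T$, then at almost every point of $\omega$ the function $A^{-1}z$ has a finite parabolic limit, and $(T-t)z$ has parabolic limit zero.
\item[(iii)] If $g$ is given by \eqref{leader}, then for almost every $x\in\omega$ either $z$ has a finite parabolic limit at $x$, or $g(x,\cdot)$ changes sign infinitely often as $t\uparrow T$.
\end{itemize}
\end{theorem}

The second application is the analogue of Luzin's problem.

\begin{theorem}\label{luzin}
For any real numbers $a_j$, the set of $x\in I$ where $\sum_{j\le m}a_je_j(x)\to+\infty$ as $m\to\infty$ has measure zero.
\end{theorem}

The last theorem shows the limits of these results.

\begin{theorem}\label{sharp}
{\rm(i)} For every measurable $V\subset I$ there is a generalized solution $y$ with $\int_0^1\|y(t)\|dt<\infty$ which satisfies $(F)$ almost everywhere on $V$ and $(O)$ almost everywhere on $I\setminus V$.

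{\rm(ii)} If $n\ge2$, there is a solution of the heat equation in $\R^n\times(0,\infty)$ such that $u(x,t)\to+\infty$ as $t\to0^+$ for almost every $x$.
\end{theorem}

\begin{remark}
By {\rm(i)}, both alternatives occur within $Z_T$. We do not decide which of them occurs for the optimal control of a particular game. By {\rm(ii)}, the hypothesis \eqref{growth} cannot be omitted when $n\ge2$. We do not claim that its rate is optimal.
\end{remark}

\section{The proof of Theorem \ref{local}}

Since the statement is local, we may shrink $\Omega$. We thus assume that \eqref{growth} holds on all of $\Omega$, that $b$ is analytic near the compact set $\overline\Omega$, and that $b$ is extended to a smooth field on $\R^n$ with compact support.

We write $F\prec E$ if $F$ is a compact subset of $E$ and
$$
\lim_{r\to0}\ \sup_{x\in F}r^{-n}|B_r(x)\setminus E|=0.
$$
By the theorems of Lebesgue and Egorov, every bounded measurable $E$ contains sets $F\prec E$ with $|E\setminus F|$ arbitrarily small.

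\subsection{Three auxiliary lemmas}

We begin with a local form of the usual analyticity estimate (compare \cite{EMZ} and \cite[Lemma 3.2]{LWYZ}). The radius of analyticity does not depend on the length of the time interval. This fact has no counterpart for harmonic functions.

\begin{lemma}\label{analytic}
There are $c_0\in(0,1/n)$ and $C_0\ge1$, depending only on $n$, and $\rho_0>0$ with the following property. Let $\rho\le\rho_0$, $\tau>0$ and $B_\rho(x_1)\subset\Omega$, and let $u$ be a bounded solution of \eqref{eq} in $Q=B_\rho(x_1)\times(t-\tau,t]$. Then $u(\cdot,t)$ extends holomorphically to the polydisc $|\zeta-x_1|_\infty<c_0\rho$, where
$$
|u(\zeta,t)|\le C_0e^{\rho^2/\tau}\sup_Q|u|.
$$
\end{lemma}

\begin{proof}
After scaling we have $\rho=1$, $\sup_Q|u|=1$ and, if $\rho_0$ is small, $|\partial^ab|\le|a|!$ for every multi-index $a$. Fix $k\ge1$, and put $K=\max\{k,1/\tau\}$ and $\epsilon=1/(2K)$. For $0\le j\le k$ set
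$$
Q_j=B_{1-j\epsilon}(x_1)\times(t-(1-j\epsilon)\tau,t],\qquad d_j=\epsilon^j\max_{|a|=j}\sup_{Q_j}|\partial_x^au|.
$$
Since $\epsilon^2\le\epsilon\tau$, the backward parabolic cylinder of radius $\epsilon$ at a point of $Q_{j+1}$ lies in $Q_j$. If $|a|=j$, then $\partial_x^au$ solves \eqref{eq} with a source term. By Leibniz' rule, this term is bounded on $Q_j$ by $n\sum_{i=1}^jK^i\epsilon^{-(j-i+1)}d_{j-i+1}$. The interior gradient estimate gives
$$
d_{j+1}\le Cd_j+C\epsilon\sum_{i=1}^j2^{-i}d_{j-i+1}\le C'\max_{i\le j}d_i,
$$
with $C'=C'(n)\ge1$. Hence, for $|a|=k$ and $x\in B_{1/2}(x_1)$,
$$
|\partial_x^au(x,t)|\le(2C'K)^k\le(2eC')^k\,k!\,e^{1/\tau}.
$$
Summing the Taylor series proves the lemma.
\end{proof}

By Vitali's theorem, these extensions are jointly continuous in $(\zeta,t)$. The next lemma is a version, for plurisubharmonic functions, of the principle of Donnelly and Fefferman \cite{DF} that an analytic function has bounded growth on most small cubes.

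\begin{lemma}\label{psh}
For $\gamma\in(0,1)$ there is $C_\gamma=C(\gamma,n)\ge1$ with the following property. Let $x_1\in\R^n$, $N>0$ and $0<\ell\le r$. Let $v$ be plurisubharmonic in $|\zeta-x_1|_\infty<4r$, with $e^v$ continuous, $v(x_1)>-\infty$ and $v\le v(x_1)+N$. Then every $\xi$ in the cube $x_1+(-r,r)^n$, outside a set of measure at most $\gamma(2r)^n$, satisfies
$$
v(\xi)\ge v(x_1)-C_\gamma N,\qquad \max_{x\in\xi+[-\ell,\ell]^n}v(x)\le v(\xi)+C_\gamma N\ell/r.
$$
\end{lemma}

\begin{proof}
We normalize so that $x_1=0$, $v(0)=0$ and $r=N=1$.

{\it Step 1. The case $n=1$.} Let $\mu$ be the Riesz measure of $v$ restricted to $|\zeta|\le3$, and let $U(\zeta)=\int\log|\zeta-\zeta'|d\mu(\zeta')$. Jensen's formula bounds the mass $|\mu|$ by an absolute constant. The sub-mean value inequality bounds the $L^1$ norm of $v$ on $|\zeta|<3$. Hence the harmonic function $v-U$ and its gradient are bounded on $|\zeta|\le2$ by an absolute constant. As $\int_{-1}^1|U|dx\le C$, the first assertion follows from Chebyshev's inequality.

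For the second we may assume $\mu\ne0$. Reflect the part of $\mu$ lying in the upper half-plane into the lower one. This does not change $U$ on $\R$. For the new potential,
$$
U(x)\le U(x+i\ell),\qquad \int_\R\big(U(x+i\ell)-U(x)\big)dx=\pi\ell|\mu|.
$$
In the upper half-plane, $f(\zeta)=i\int(\zeta-\zeta')^{-1}d\mu(\zeta')$ has positive real part and $|f|=|\nabla U|$. So $q=\operatorname{Re}\sqrt f$ is positive and harmonic, and $q^2\le|f|\le2q^2$. Poisson's formula gives
$$
\int_{-1}^1q(x+i\ell)dx\le2\pi q(i+i\ell)\le C.
$$
By Harnack's inequality for $q$, if $\xi\in(-1,1)$, $v(\xi)>-\infty$ and $|x-\xi|\le\ell$, then
$$
v(x)-v(\xi)\le U(\xi+i\ell)-U(\xi)+C\ell\,q(\xi+i\ell)^2+C\ell.
$$
Chebyshev's inequality now gives the second assertion.

{\it Step 2. The general case.} Apply Step 1 to one variable after another. We obtain $v\ge-C$ on $(-1,1)^n$ outside a set of arbitrarily small measure. The same holds on each section $\{x^j=0\}$ of this cube, with respect to $(n-1)$-dimensional measure. Let $v_j(\zeta)$ be the maximum of $v$ over real translations of size at most $\ell$ in each of the first $j$ coordinates, and let $v_0=v$. Then $v\le v_{j-1}\le1$, and $v_{j-1}$ is subharmonic in the $j$-th variable. Apply Step 1 on those lines parallel to the $j$-th axis on which $v\ge-C$ at $x^j=0$. This gives $v_j\le v_{j-1}+C'\ell$ on the cube, outside a set of small measure. We conclude by summing over $j$.
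\end{proof}

The third lemma says that an almost nonnegative solution cannot decay too fast. From now on $L=5n$.

\begin{lemma}\label{decay}
Let $S_j\to\infty$, $\|b_j\|_\infty\to0$, and let $E_j\subset(-L,L)^n$ satisfy $|(-L,L)^n\setminus E_j|\to0$. There is no sequence of solutions of $\partial_Sw_j=\Delta w_j+b_j\cdot\nabla w_j$ in $(-L,L)^n\times(-1,S_j)$ such that, with $C$ independent of $j$,
$$
|w_j(0,0)|=1,\qquad |w_j(X,S)|\le Ce^{-S/5},\qquad \liminf_{j\to\infty}\ \inf_{E_j\times(-1,S_j)}w_j\ge0.
$$
\end{lemma}

\begin{proof}
By interior estimates, a subsequence would converge locally uniformly to a solution $w$ of the heat equation with $0\le w\le Ce^{-S/5}$ and $w(0,0)=1$. The strong maximum principle gives $w(\cdot,1)>0$. Comparison on $[-4n,4n]^n\times[1,\infty)$ then gives, for some $c>0$,
$$
w(X,S)\ge c\,e^{-\pi^2S/(64n)}\prod_{i=1}^n\cos\frac{\pi X^i}{8n}.
$$
This is impossible, because $\pi^2/64<1/5$.
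\end{proof}

\subsection{An estimate from a sign condition on a measurable set}

In this subsection $E\subset\Omega$ is compact, and we assume
\begin{equation}\label{sign}
u\ge0\ \text{ on }E\times(0,1],\qquad G\prec F\prec E.
\end{equation}

\begin{proposition}\label{key}
There are constants $R_0\in(0,1)$ and $\Lambda,N_0,p\ge1$ with the following property. For $x_0\in G$ and $0<t\le1$, put
$$
M(x_0,t)=\max\Big\{\beta e^{4\beta},\ \max\big\{|u(x,s)|:\ t\le s\le1,\ |x-x_0|\le\min(R_0,\sqrt{N_0s})\big\}\Big\}.
$$
Then, for $0<t\le R_0^2/p$, $|x-x_0|\le R_0$ and $0<s\le1/2$,
\begin{equation}\label{harnack}
|u(x,s)|\le M(x_0,t)\Big(1+\frac ts\Big)^pe^{\Lambda|x-x_0|^2/s}.
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1. A weighted maximum.} Let $C_*$ be the constant of Lemma \ref{psh} for $\gamma=1/2$, and let $\sigma=1/(720C_*)$. Choose $R_0<\min\{1,\rho_0\}$ so that, for all $x_0\in G$, we have $B_{4R_0}(x_0)\subset\Omega$ and
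\begin{equation}\label{dense}
|B_{2R}(x_0)\setminus F|<\tfrac12(c_0\sigma R/2)^n,\qquad 0<R\le2R_0.
\end{equation}
Put $\Lambda=\beta/R_0^2$. Let $x_0\in G$, which we take as the origin. Let $\tau\in(0,1/2]$, and let $p,t>0$ satisfy $pt\le R_0^2$. On $\overline{B_{2R_0}(0)}\times(0,1/2]$ define
$$
\Phi(x,s)=\frac{\Lambda|x|^2}{s}+p\log\Big(1+\frac ts\Big),\qquad W(x,s)=|u(x,s+\tau)|e^{-\Phi(x,s)}.
$$
As $s\to0$, $W$ tends to zero uniformly. So it attains its maximum at a point $(x_1,s_1)$. By \eqref{growth}, $W\le\beta e^{4\beta}$ wherever $|x|\ge R_0$ or $s\ge1/4$. We claim that there is $N_0\ge1$, independent of $x_0,\tau,p,t$, such that
\begin{equation}\label{claim}
\max W>\beta e^{4\beta}\quad\Longrightarrow\quad N:=\frac{\Lambda|x_1|^2}{s_1}+\frac{pt}{s_1+t}\le N_0.
\end{equation}
Suppose not. In Steps 2 and 3 we work along a sequence of parameters for which $\max W>\beta e^{4\beta}$ and $N\to\infty$. In particular, $|x_1|<R_0$ and $s_1<1/4$.

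{\it Step 2. A plurisubharmonic function.} Put
$$
R=\sqrt{Ns_1/\Lambda},\qquad k=\sqrt{N/s_1},\qquad \tilde u(x,s)=\frac{u(x,s+\tau)}{|u(x_1,s_1+\tau)|},
$$
and $\varphi(s)=\Phi(x_1,s)-\Phi(x_1,s_1)$. Then $|x_1|\le R\le2R_0$ and $k\to\infty$. For $|s-s_1|\le s_1/2$, differentiation gives $\frac49k^2\le-\varphi'(s)\le4k^2$. For such $s$, the maximality of $W(x_1,s_1)$ gives
\begin{equation}\label{real}
\log|\tilde u(x,s)|\le\varphi(s)+6\sigma N,\qquad |x-x_1|\le\sigma R.
\end{equation}
Let $\Theta(s)=\varphi(s)+k^2|s-s_1|/5$. Then
\begin{equation}\label{slope}
-5k^2\le\Theta'(s)\le-k^2/5,\qquad 0<|s-s_1|\le s_1/2.
\end{equation}
Apply Lemma \ref{analytic} with radius $\sigma R$ and time length $\sigma s_1$. It shows that
$$
v(\zeta)=\max_{|s-s_1|\le s_1/4}\big(\log|\tilde u(\zeta,s)|-\Theta(s)\big)
$$
is defined and plurisubharmonic in $|\zeta-x_1|_\infty<c_0\sigma R$, with $e^v$ continuous. We have $v(x_1)=0$. By \eqref{real} and the bound on $\varphi'$, for large $N$,
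$$
v\le\log C_0+\sigma N/\Lambda+6\sigma N+4\sigma N\le12\sigma N.
$$

{\it Step 3. Passage to a point of $F$.} Use Lemma \ref{psh} with $\gamma=1/2$, $r=c_0\sigma R/4$ and $\ell=L/k$. Note that $\ell/r=4L\sqrt\Lambda/(c_0\sigma N)\to0$. The cube $x_1+(-r,r)^n$ lies in $B_{\sigma R}(x_1)\subset B_{2R}(0)$. So by \eqref{dense}, more than half of it belongs to $F$. Hence it contains a point $\xi\in F$ such that
\begin{equation}\label{xi}
v(\xi)\ge-12C_*\sigma N,\qquad v\le v(\xi)+C\ \text{ on }\xi+[-L/k,L/k]^n,
\end{equation}
where $C$ is constant along the sequence. Let $s_*$ be a time at which the maximum defining $v(\xi)$ is attained. By \eqref{real} and \eqref{xi},
$$
k^2|s_*-s_1|/5\le(6+12C_*)\sigma N\le N/40.
$$
Thus $|s_*-s_1|\le s_1/8$. Define
$$
w(X,S)=\frac{\tilde u(\xi+X/k,\ s_*+S/k^2)}{|\tilde u(\xi,s_*)|},\qquad X\in(-L,L)^n,\quad -1<S<N/8.
$$
From the definition of $v$ and \eqref{xi},
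$$
\log|w(X,S)|\le C+\Theta(s_*+S/k^2)-\Theta(s_*).
$$
So $|w|\le C'e^{-S/5}$ by \eqref{slope}. The equation for $w$ has a drift of size $O(1/k)$. Also $w\ge0$ when $X\in k(E-\xi)$. Since $\xi\in F\prec E$, the complement of this set in $(-L,L)^n$ has measure tending to zero. This contradicts Lemma \ref{decay}, and \eqref{claim} is proved.

{\it Step 4. Conclusion.} Take $p=2N_0$. If $\max W>\beta e^{4\beta}$, then \eqref{claim} gives $s_1\ge t$ and $|x_1|^2\le N_0s_1$. Hence $\max W\le|u(x_1,s_1+\tau)|\le M(x_0,t)$. So $\max W\le M(x_0,t)$ in all cases. Letting $\tau\to0$, we obtain \eqref{harnack}.
\end{proof}

The function $M$ is continuous, and it is nonincreasing in $t$. We call $t$ a \emph{record time} for $x_0$ if $|u(x,t)|=M(x_0,t)$ for some $x$ with $|x-x_0|\le\sqrt{N_0t}$.

\begin{lemma}\label{record}
The following statements hold uniformly in $x_0\in G$.
\begin{itemize}
\item[(i)] For each $\eta>0$ and all sufficiently small $t$, we have $u(x,t)\ge-\eta M(x_0,t)$ for $|x-x_0|\le\sqrt t$.
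\item[(ii)] For each $H>0$ there is $c_H>0$ such that, for all sufficiently small record times $t$, we have $u(x,4t)\ge c_HM(x_0,t)$ for $|x-x_0|\le H\sqrt t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x_j\in G$ and $t_j\to0$. By \eqref{harnack}, the functions $u(x_j+\sqrt{t_j}X,t_jS)/M(x_j,t_j)$ are bounded in modulus by $(1+1/S)^pe^{\Lambda|X|^2/S}$ on sets which exhaust $\R^n\times(0,\infty)$. A subsequence converges locally uniformly to a solution $w$ of the heat equation, and $w\ge0$ by \eqref{sign}. If the $t_j$ are record times, then $w(X,1)=1$ for some $X$. In that case $w(\cdot,4)>0$ by the strong maximum principle. Both statements follow by contradiction.
\end{proof}

We next use a stopping time argument, in the spirit of Burkholder, Gundy and Silverstein \cite{BGS}.

\begin{proposition}\label{bounded}
For almost every $x\in G$, we have $\sup_{0<t\le1}M(x,t)<\infty$.
\end{proposition}

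\begin{proof}
Suppose that $M(x,t)\to\infty$ as $t\to0$ for all $x$ in a compact set $G'\subset G$ of positive measure. Let $x_*\in G'$ be a density point of $G'$.

{\it Step 1. Choice of the parameters.} Let $\mathcal W$ be a standard Brownian motion in $\R^n$, and let $q=\PP(\sqrt2|\mathcal W_1|<1)$. Choose $H_0$ with $\PP(\sqrt2|\mathcal W_1|>H_0)<q/20$. Then choose $H>5$ so that
\begin{equation}\label{H}
(H_0+1)^n\,\theta\le\frac1{10},\quad\text{where }\ \theta=\int_{|X|>H}\PP\Big(\max_{s\le4}\sqrt2|\mathcal W_s|\ge|X|-5\Big)dX.
\end{equation}
Let $dX_s=b(X_s)ds+\sqrt2\,d\mathcal W_s$ with $X_0=x_*$. For $t_*>0$ put
$$
Y_t=X_{t_*-t},\qquad Y^0_t=x_*+\sqrt2\,\mathcal W_{t_*-t},\qquad G_*=G'\cap\overline{B_{H_0\sqrt{t_*}}(x_*)}.
$$
The paths are run from $t=t_*$ down to $t=0$. Fix $t_*<R_0^2$ so small that:
\begin{itemize}
\item Lemma \ref{record} applies for $t\le t_*$, with this $H$ and with $\eta=c_H/4$;
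\item the probabilities of any event for the paths $Y$ and $Y^0$ differ by at most $1/10$;
\item $\PP(Y^0_0\notin G_*)\le q/10$.
\end{itemize}
The second condition can be met by Girsanov's theorem, and the third because $x_*$ is a density point.

Let $D=\{(x,t):t>0,\ \dist(x,G_*)\ge\sqrt t\}$. A Brownian path started at a point of $D$ ends outside $G_*$ with probability at least $q$. By the strong Markov property,
\begin{equation}\label{exit}
\PP\big((Y^0_t,t)\text{ meets }D\big)\le1/10.
\end{equation}

{\it Step 2. Boxes and lids.} Let $m>\max_{G_*}M(\cdot,t_*/8)$. For $x\in G_*$, let $t(x)<t_*/8$ be the largest $t$ with $M(x,t)=m$. It is a record time for $x$. By compactness, $\inf_{G_*}t(x)>0$. By Vitali's covering lemma, there are finitely many $x_i\in G_*$, with radii $r_i=\sqrt{t(x_i)}$, such that the balls $B_{r_i}(x_i)$ are disjoint and every $x\in G_*$ satisfies, for some $i$,
\begin{equation}\label{vitali}
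t(x)\le4r_i^2,\qquad B_{\sqrt{t(x)}}(x)\subset B_{5r_i}(x_i).
\end{equation}
Define the boxes and their lids by
$$
Q_i=\overline{B_{5r_i}(x_i)}\times[0,4r_i^2],\qquad \Sigma_i=\overline{B_{Hr_i}(x_i)}\times\{4r_i^2\}.
$$
By Lemma \ref{record}(ii), $u\ge c_Hm$ on each $\Sigma_i$. The density of $Y^0_{4r_i^2}$ is at most $t_*^{-n/2}$. Hence $(Y^0_t,t)$ misses $\Sigma_i$ and meets $Q_i$ with probability at most $\theta r_i^nt_*^{-n/2}$. Since the balls are disjoint, $\sum_ir_i^n\le(H_0+1)^nt_*^{n/2}$. By \eqref{H}, the sum of these probabilities is at most $1/10$.

{\it Step 3. Optional stopping.} Stop $(Y_t,t)$ when it first meets $D$, a box or a lid. At any earlier moment there is $x\in G_*$ with $|Y_t-x|<\sqrt t$. We must have $t>t(x)$, since otherwise \eqref{vitali} would put $(Y_t,t)$ in a box. So the stopped path stays in a fixed compact subset of $\Omega\times(0,1]$. By Lemma \ref{record}(i) and continuity, $u\ge-c_Hm/4$ along it.

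By \eqref{exit}, Step 2 and the choice of $t_*$, the path stops on a lid with probability at least $7/10$. By It\^o's formula, $u(X_s,t_*-s)$ is a bounded martingale up to the stopping time. Therefore
$$
u(x_*,t_*)\ge\tfrac7{10}c_Hm-\tfrac14c_Hm.
$$
Since $t_*$ is fixed and $m$ is arbitrarily large, this is a contradiction.
\end{proof}

\subsection{Existence of the limits}

The remaining part is Calder\'on's argument \cite{Cal}, which we include for completeness.

\begin{proof}[\textbf{Proof of Theorem \ref{local}}]
Since $u$ may be replaced by $-u$, it suffices to prove $(F)$ at almost every $x$ with $\inf_{0<t\le1}u(x,t)>-\infty$. These points form a countable union of compact sets on which the infimum is uniformly bounded below. After adding a constant to $u$ and discarding a set of arbitrarily small measure, we are in the situation \eqref{sign}. By Proposition \ref{bounded}, it suffices to treat a compact set $G'\subset G$ on which $M\le m$. Letting $t\to0$ in \eqref{harnack}, we get
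$$
|u(x,s)|\le me^{\Lambda\dist(x,G')^2/s}\qquad\text{if }\dist(x,G')\le R_0,\quad s\le1/2.
$$

Fix an integer $H\ge1$. For small $t_0$, the function $|u|$ is therefore bounded by a constant $m'$ on
$$
\mathcal R=\{(x,t):\ 0<t<t_0,\ \dist(x,G')<H\sqrt t\}.
$$
Let $P_t$ be the Markov semigroup generated by $\Delta+b\cdot\nabla$ on $\R^n$. Its kernel has two-sided Gaussian bounds for $t\le1$ (see \cite{Ar}). Thus $\psi(x,t)=P_t\chi_{\R^n\setminus G'}(x)$ is at least some $c>0$ when $\dist(x,G')=H\sqrt t$. Let $f_\tau=u(\cdot,\tau)\chi_{\mathcal R}(\cdot,\tau)$. The maximum principle in $\mathcal R\cap\{t>\tau\}$ gives
$$
|u-P_{t-\tau}f_\tau|\le2m'\psi/c.
$$
Along a sequence $\tau\to0$, the functions $f_\tau$ converge weakly star in $L^\infty$ to some $f$. Hence $|u-P_tf|\le2m'\psi/c$ in $\mathcal R$. By the Gaussian upper bound, $P_tf$ has a finite parabolic limit at every Lebesgue point of $f$, and $\psi$ has parabolic limit zero at every density point of $G'$. So at almost every $x_0\in G'$, $u$ has a finite limit within $|x-x_0|<H\sqrt t$. As $H$ is arbitrary, $(F)$ holds almost everywhere on $G'$.
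\end{proof}

\section{The proof of Theorem \ref{main}}

Put $\kappa=1-\alpha/2$ and $\nu=|1-\alpha|/(2-\alpha)$. In the variable $\hat x=x^\kappa/\kappa$, the equation $y_t=Ay$ becomes
\begin{equation}\label{bessel}
y_t=y_{\hat x\hat x}+\frac{\alpha}{(2-\alpha)\hat x}\,y_{\hat x},\qquad 0<\hat x<1/\kappa,
\end{equation}
which has the form \eqref{eq}. This change of variable preserves null sets and the properties $(F)$ and $(O)$. Let $\beta_j\sim\pi j$ be the positive zeros of the Bessel function $J_\nu$. Then (see \cite{CMV1,CMV2})
\begin{equation}\label{eigen}
\lambda_j=\kappa^2\beta_j^2,\qquad e_j(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(\beta_j)|}\,x^{\frac{1-\alpha}2}J_\nu(\sqrt{\lambda_j}\,\hat x).
\end{equation}
We need a known spectral inequality (compare \cite{BPS}). The form we use has a short proof.

\begin{lemma}\label{spectral}
For each nonempty open interval $J\Subset I$ there is $C>0$ such that $\|f\|\le e^{Ck}\sup_J|f|$ for all $k\ge1$ and all $f\in\operatorname{span}\{e_j:\lambda_j\le k^2\}$.
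\end{lemma}

\begin{proof}
Let $\|f\|=1$. The function $\zeta^{-\nu}J_\nu(\zeta)$ is entire and bounded by $Ce^{|\zeta|}$, and $|J_\nu'(\beta_j)|\sim\sqrt{2/(\pi\beta_j)}$. By \eqref{eigen}, $f(x)=x^{\max\{1-\alpha,0\}}\Psi(\hat x)$, where $\Psi$ is entire and $|\Psi(\zeta)|\le e^{Ck(1+|\zeta|)}$. Moreover, $|\Psi|\ge1$ at some point of $[0,1/\kappa]$. Apply Lemma \ref{psh} to $\log|\Psi|$ at this point, with $r=1/\kappa$ and with $\gamma$ small in terms of $J$. It gives $x\in J$ with $|\Psi(\hat x)|\ge e^{-C'k}$.
\end{proof}

In the rest of this section we use the variable $\hat x$ and omit the hat. The norm $\|\cdot\|$ keeps its meaning. For each compact interior interval $J$, the interior estimate for \eqref{bessel} gives
\begin{equation}\label{sup}
\sup_J|y(\cdot,t)|\le C_J\,\tau^{-1/4}\|y(t-\tau)\|,\qquad 0<\tau<t\le1.
\end{equation}
We now show that a one-sided bound on a measurable set forces the growth condition \eqref{growth}.

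\begin{proposition}\label{apriori}
Let $y$ be a generalized solution with $y\ge-m$ on $E\times(0,1]$, where $m\ge0$ and $|E|>0$. Then there is $C$ such that $\|y(t)\|\le e^{C/t}$ for $0<t\le1$.
\end{proposition}

\begin{proof}
Assume $y\ne0$. The eigenfunction expansion shows that $\log\|y(t)\|$ is smooth and convex, and that $\lambda(t)=-\frac d{dt}\log\|y(t)\|$ is positive. So $h=\lambda^{-1/2}$ is nondecreasing. It suffices to show that $t^2\lambda(t)$ is bounded on $(0,1]$. Suppose instead that $\epsilon=(h(t_0)/t_0)^{1/2}\to0$ along a sequence of times $t_0\in(0,1]$. Below, $C$ denotes constants which do not change along this sequence.

{\it Step 1. A time near which $\lambda$ is almost constant.} This choice is modeled on Wiman-Valiron theory. We have $\int_0^{t_0}h'\le\epsilon^2t_0$. By the Hardy-Littlewood maximal inequality, for small $\epsilon$ there is $t\in[t_0/4,3t_0/4]$ such that
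$$
|h(t')-h(t)|\le\epsilon|t'-t|\qquad\text{for all }t'\in(0,t_0).
$$
Put $k=1/h(t)$, $K=\epsilon^{-1/2}$ and $\delta=K/k$. Then $k,K\to\infty$, $\delta\le\epsilon^{3/2}t_0$, and eventually
\begin{equation}\label{flat}
k^2/2\le\lambda(t+s)\le2k^2,\qquad |s|\le2\delta.
\end{equation}

{\it Step 2. Upper and lower bounds.} Take $F\prec E$ of positive measure and a density point $x_1$ of $F$. Fix $\rho$ so small that Lemma \ref{analytic} applies at $x_1$ and that, with $r=c_0\rho/5$, we have $|B_{2r}(x_1)\setminus F|<r$. Lemma \ref{analytic} and \eqref{sup}, both with $\tau=1/k$, together with \eqref{flat}, give
\begin{equation}\label{upper}
|y(\zeta,t+s)|\le e^{Ck}\|y(t+s)\|,\qquad |\zeta-x_1|<5r,\quad |s|\le\delta.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{e_j:\lambda_j\le4k^2\}$. By \eqref{flat},
$$
\|(1-\Pi)y(t-1/k)\|\le e^{-4k^2(\delta-1/k)}\|y(t-\delta)\|\le e^{(4-2K)k}\|y(t)\|.
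$$
In view of \eqref{sup}, $(1-\Pi)y(t)$ is eventually bounded by $e^{-Kk}\|y(t)\|$, both in norm and uniformly on $B_r(x_1)$. Apply Lemma \ref{spectral} to $\Pi y(t)$. Since $K\to\infty$, we obtain $x_2\in B_r(x_1)$ with
\begin{equation}\label{lower}
|y(x_2,t)|\ge e^{-Ck}\|y(t)\|.
\end{equation}

{\it Step 3. The contradiction.} Put
$$
\Theta(s)=\log\|y(t+s)\|+\frac{k^2|s|}5,\qquad v(\zeta)=\max_{|s|\le\delta}\big(\log|y(\zeta,t+s)|-\Theta(s)\big).
$$
By \eqref{flat}, $-5k^2\le\Theta'\le-k^2/5$ for $0<|s|\le\delta$. By \eqref{upper} and \eqref{lower}, $v\le Ck$ in $|\zeta-x_2|<4r$ and $v(x_2)\ge-Ck$. Lemma \ref{psh}, with $\gamma=1/2$ and $\ell=L/k$, gives $\xi\in F\cap B_r(x_2)$ such that
$$
v(\xi)\ge-Ck,\qquad v\le v(\xi)+C\ \text{ on }[\xi-L/k,\xi+L/k].
$$
Let the maximum defining $v(\xi)$ be attained at $s_*$. By \eqref{upper}, $|s_*|\le C/k$, which is eventually at most $\delta/2$. Hence, by \eqref{flat} and since $t+\delta\le1$,
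$$
|y(\xi,t+s_*)|\ge e^{-Ck}\|y(t+s_*)\|\ge e^{-Ck+Kk/4}\|y(1)\|\to\infty.
$$
Consider
$$
w(X,S)=\frac{y(\xi+X/k,\ t+s_*+S/k^2)}{|y(\xi,t+s_*)|},\qquad |X|<L,\quad -1<S<Kk/2.
$$
As in Step 3 of the proof of Proposition \ref{key}, $|w(0,0)|=1$ and $|w|\le Ce^{-S/5}$. For $X\in k(E-\xi)$ we have $w\ge-m/|y(\xi,t+s_*)|$, and this bound tends to zero. This contradicts Lemma \ref{decay}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
If $(O)$ holds almost everywhere, there is nothing to prove. Otherwise $y$ or $-y$ satisfies the hypothesis of Proposition \ref{apriori}, so $\|y(t)\|\le e^{C/t}$. By \eqref{sup} with $\tau=t/2$, the condition \eqref{growth} holds. We conclude by applying Theorem \ref{local} to \eqref{bessel}.
\end{proof}

\section{Applications and examples}

\subsection{Adjoint states and eigenfunction series}

\begin{proof}[\textbf{Proof of Theorem \ref{adjoint}}]
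Write $z(t)=y(T-t)$ and $Y=-A^{-1}y$. Then $Y$ is a generalized solution, and $Y_t=-y$. Thus
$$
Y(x,t)=Y(x,T)+\int_t^Ty(x,s)ds.
$$
If one of the two integrals in (i) is finite, then $Y(x,\cdot)$ is bounded on one side. By Theorem \ref{main}, $Y$ satisfies $(F)$ at almost every such $x$. Then the other integral is finite too. This proves (i).

If $\chi_\omega z\in Z_T$, both integrals are finite for almost every $x\in\omega$, by Fubini's theorem. So $Y$ has a finite parabolic limit $l$ at almost every point of $\omega$. Interior estimates for $Y-l$, on parabolic cylinders of radius $\sqrt t/2$, show that $tY_t$ has parabolic limit zero there. This proves (ii).

Finally, $g$ and $z$ have the same sign on $\omega$. So (iii) follows from Theorem \ref{main} applied to $y$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{luzin}}]
Let $S_m=\sum_{j\le m}a_je_j$. If the statement fails, there is a compact set $E\subset I$ of positive measure on which $S_m\to+\infty$ and $S_m\ge-C$ for all $m$. By \eqref{eigen} and the asymptotics of $J_\nu$, uniformly on $E$,
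$$
e_j(x)=\sqrt{2\kappa}\,x^{-\alpha/4}\cos\Big(\sqrt{\lambda_j}\,\hat x-\frac{\nu\pi}2-\frac\pi4\Big)+o(1).
$$
Thus the $e_j$ are uniformly bounded on $E$. By the Riemann-Lebesgue lemma, $\int_Ee_j\to0$ and $\int_Ee_j^2$ has a positive limit. So there is $c>0$ such that, for large $j$, $e_j$ takes values above $c$ and below $-c$ on $E$.

Evaluate the inequality $a_je_j\ge-C-S_{j-1}$ at a point of $E$ where $a_je_j\le-c|a_j|$. We find $|a_j|\le C_1(1+\sum_{i<j}|a_i|)$, and hence $|a_j|\le C_2^j$. Since $\lambda_j\sim\kappa^2\pi^2j^2$, the series $y=\sum_ja_je^{-\lambda_jt}e_j$ defines a generalized solution. For $x\in E$, summation by parts gives
$$
y(x,t)=\sum_{j\ge1}S_j(x)\big(e^{-\lambda_jt}-e^{-\lambda_{j+1}t}\big)\longrightarrow+\infty\quad\text{as }t\to0^+.
$$
So neither $(F)$ nor $(O)$ holds on $E$, contrary to Theorem \ref{main}.
\end{proof}

\begin{remark}
The Gauss-Weierstrass means of a trigonometric series with coefficients $O(C^j)$ satisfy \eqref{growth}. So Theorem \ref{local} applies to them, and the argument above also recovers Konyagin's answer to Luzin's question. The theorem in \cite{Kon} says more about the partial sums themselves: where they are bounded below, they are almost everywhere bounded above. We do not obtain that statement.
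\end{remark}

\subsection{Two examples}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
(i) We use the variable of \eqref{bessel}, again without the hat. Choose $\phi_j\in C_c^\infty(0,1/\kappa)$ with $0\le\phi_j\le1$, such that $\phi_j=1-\chi_V$ outside a set of measure $2^{-j}$. For $k_j\ge1$ let $y_j=e^{tA}(\phi_j\cos k_jx)$. The function $\phi_je^{-k_j^2t}\cos k_jx$ solves \eqref{bessel} up to an error bounded by $C_jk_je^{-k_j^2t}$, where $C_j$ does not depend on $k_j$. Duhamel's formula gives
$$
|y_j-\phi_je^{-k_j^2t}\cos k_jx|\le C_j/k_j.
$$
Put $a_j=j^3(1+\sum_{i<j}a_i)$ and $k_0=1$. Let $k_j$ increase so fast that
$$
a_j\big(C_j/k_j+k_j^{-2}+e^{-k_j^2/k_{j-1}^2}\big)\le2^{-j}.
$$
Then $y=\sum_ja_jy_j$ is a generalized solution, $\int_0^1\|y(t)\|dt<\infty$, and
$$
\Big|y-\sum_ja_j\phi_je^{-k_j^2t}\cos k_jx\Big|\le1.
$$
We now use the Borel-Cantelli lemma. For almost every $x\in V$, the last sum has finitely many nonzero terms, so $y(x,\cdot)$ is bounded. For almost every $x\notin V$, we have $\phi_j(x)=1$ and $|\cos k_jx|\ge j^{-2}$ for all large $j$. Then
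$$
|y(x,k_j^{-2})|\ge\frac{a_j}{ej^2}-\sum_{i<j}a_i-2\to\infty.
$$
The assertion follows from Theorem \ref{main}.

(ii) We use the Runge theorem of Jones \cite{Jones}. Let $\mathcal O\subset\R^{n+1}$ be open, and suppose that in each hyperplane $t=\mathrm{const}$ its complement has no compact component. Then every solution of the heat equation in $\mathcal O$ is a locally uniform limit of solutions defined in $\R^{n+1}$.

For $j\ge3$, let $g_j\ge0$ be a Gevrey function of order $3/2$ with $g_j(t)=1$ for $t\le1/j$ and $g_j(t)=0$ for $t\ge2/j$. Tychonoff's series
$$
\Gamma_j(s,t)=\sum_{i\ge0}g_j^{(i)}(t)\frac{s^{2i}}{(2i)!}
$$
solves the one-dimensional heat equation and vanishes for $t\ge2/j$. As $s\to0$, it tends to $g_j(t)$ uniformly in $t$.

Choose a finite union $U_j\subset B_j(0)$ of small open cubes with disjoint closures, and a compact set $E_j\subset U_j$ with $|B_j(0)\setminus E_j|<2^{-j}$. Let
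$$
\mathcal O_j=(U_j\times\R)\cup(\R^n\times(2/j,\infty)).
$$
Define a solution in $\mathcal O_j$ as $\Gamma_j(x^1-c^1,t)$ over the cube with center $c$, and as zero for $t>2/j$. If the cubes are small enough, it is within $2^{-j-1}$ of $g_j(t)$ over $U_j$. Since $n\ge2$, the set $\R^n\setminus U_j$ is connected and unbounded. Jones' theorem therefore gives a solution $w_j$ in $\R^{n+1}$ with
$$
|w_j-g_j|\le2^{-j}\ \text{ on }E_j\times[0,1],\qquad |w_j|\le2^{-j}\ \text{ on }\overline{B_j(0)}\times[3/j,j].
$$
The series $u=\sum_jw_j$ converges locally uniformly in $\R^n\times(0,\infty)$ to a solution. Almost every $x$ belongs to $E_j$ for all large $j$. For such $x$ and $0<t\le1$ we have $u(x,t)\ge\sum_jg_j(t)-C(x)$, which tends to $+\infty$ as $t\to0^+$.
\end{proof}

\end{document}
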